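# How Many Searches Does Sparse Stochasticity Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision process with only $k$ stochastic actions can be solved with $k+1$ deterministic searches, by compressing its deterministic paths into single actions. Planners such as MCP try to do less work by building the compressed MDP incrementally. We determine, up to lower-order factors, how many searches can be saved in the worst case. We consider randomized planners that know every stochastic action, compute for free, and see the deterministic actions only through shortest-path trees. We show that they need $k/2^{O(\log^{2/3}k)}=k^{1-o(1)}$ searches, even to approximate the value of the start state. The hard MDPs have cycles, and their costs are all 1 except for one exponentially expensive action or one dead end. If no trajectory can repeat a stochastic action, the answer changes: $O(\sqrt k)$ searches suffice, and $\Omega(\sqrt k/\log^{7/2}k)$ are necessary.

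&nbsp;

A deterministic planning problem takes one shortest-path search, however long its optimal path may be. The search handles each state after the successor that determines its value, and so it never has to revise an answer.

A stochastic action interrupts this process, because its value is an average over several outcomes. When such actions are rare, it is natural to leave the deterministic actions to a search routine and do the averaging outside it. This is the design of MDP Compression Planning (MCP), due to Likhachev, Gordon and Thrun [8]. They define a *full compressed MDP*, whose actions are shortest deterministic paths ending in a stochastic action or at the goal. MCP alternates between planning in a fragment of this MDP and searching for actions to add to the fragment. The authors prove that it terminates with a near-optimal policy and find that it is fast in experiments, but they give no bound on the number of searches.

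There is reason to hope for a small bound. One backward search improves the choice of action at every state at once, and a planner can use everything it has learned to choose the next search. If the stochastic actions are known in advance, even a long chain of them need not cost one search per link.

In this paper, we show that the outcome depends on cycles. The table gives the worst-case number of searches for an MDP with $k$ known stochastic actions, in the model of section 1.

| Class of MDPs | Necessary | Sufficient |
|---|---|---|
| General (costs unrestricted) | $k/2^{O(\log^{2/3}k)}$ (Theorem 2) | $k+1$ (full compression) |
| No stochastic action can repeat | $\Omega(\sqrt k/\log^{7/2}k)$ (Theorem 4) | $2\sqrt k+O(\log k)$ (Theorem 3) |

So, in general, no way of choosing searches beats full compression by a factor $k^{\varepsilon}$. Without cycles, as in the perfect-sensing domain of [8], the number of searches can be cut to its square root, and essentially no further.

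## 1 Planning by Deterministic Search

We consider finite MDPs with positive costs, a start state $s_{\rm start}$, and a terminal state $s_{\rm goal}$. The value $v^*(s)$ is the least expected cost of reaching the goal from $s$. It is infinite if the goal cannot be reached with probability 1.

Number the stochastic state-action pairs $1,\dots,k$. Action $j$ is available at state $s_j$, has expected cost $c_j$, and has outcome distribution $P_j$. Write $D$ for the weighted graph of deterministic actions, and $d$ for distance in $D$. The Bellman equations of the full compressed MDP [8] are

$$v^*(s)=\min\Big\{d(s,s_{\rm goal}),\ \min_j\big(d(s,s_j)+Q_j\big)\Big\},\qquad Q_j=c_j+\sum_o P_j(o)\,v^*(o).\tag{1}$$

A *planner* is given the start, the goal, all of the $s_j,c_j,P_j$, and a number $\Lambda$ larger than every finite distance in $D$. It may use randomness, and its time and memory are unlimited. It learns about $D$ only through *searches*.

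To make a search, the planner supplies a root, a direction, and a set $X$ of auxiliary edges. These edges have positive lengths and may join states or new nodes. The planner also fixes a ranking of all possible edges for breaking ties. It receives the shortest-path tree of $D\cup X$ to the root (a backward search) or from the root (a forward search). That is, it receives every node's distance, and the parent edge of each node other than the root whose distance is finite.

The model covers several familiar operations:

- A forward search with no auxiliary edges finds all compressed actions from one pivot state, as MCP-search would if run to exhaustion.
- A backward search with an auxiliary edge from each $s_j$ to the goal, priced at an estimate of $Q_j$, performs a Bellman backup of the whole compressed MDP and returns the greedy policy.
- Auxiliary edges from $s_j$ to outcomes of action $j$ give the determinizations used in replanning [12].

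Our lower bounds give the planner two further advantages. It knows the state set. Before each search, it may also choose for every pair $(s,s')$ the length in $(0,\infty]$ that a deterministic action from $s$ to $s'$ will have, if there is one. Our upper bounds use neither advantage.

Backward searches to $s_1,\dots,s_k$ and $s_{\rm goal}$ reveal every distance in (1). So $k+1$ searches always suffice.

We know of no earlier lower bound in this model. The closest result is due to Chatterjee, Dvořák, Henzinger and Loitzenbauer [5], who prove linear lower bounds on the number of one-step predecessor and successor operations needed for safety and liveness problems on graphs. A search takes arbitrarily many such steps and also returns edges, so their bounds do not transfer. Lower bounds for particular methods, such as that of Zhong and Ye for policy iteration [13], do not constrain a planner that remembers and combines its answers. In the streaming model, pointer chasing gives polynomial lower bounds on the number of passes [1], reaching about $n^{1/3}$ for graph cores on $n$ vertices [2]. We also use pointer chasing, but Theorem 3 will show that no acyclic arrangement of the pointers can take us past $\sqrt k$.

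## 2 The Construction

The construction has two levels. At the lower level, the deterministic actions store a table of random labels, indexed by rows and columns. The labels define a walk of $T$ steps through the table. At the upper level, the stochastic actions form a known network that follows the walk, so that $v^*(s_{\rm start})$ depends on where it ends.

A search will reveal only a few labels in each row or column. We therefore want many candidates for each future step of the walk. We also want the numbers of rows and columns to be little more than $T$. We achieve both by letting candidates for different steps share rows and columns. All logarithms are to base 2 unless marked otherwise.

### 2.1 Hiding a Walk in the Deterministic Actions

A *layout* consists of the following data.

- There are integers $T\ge2$ and $m\ge1$. A *cell* is a pair $(t,z)$ with time $t\in\{1,\dots,T\}$ and address $z\in\{0,1\}^m$.
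- Each cell has a *row* and a *column*. No two cells share both.
- For each $t<T$ there is a set $R_t\subseteq\{1,\dots,m\}$ of address bits to be refreshed.

Put $\mu=m+\lceil\log T\rceil$ and $b=12\mu$. There are at most $2^\mu$ cells.

Give each cell a *label* $f(t,z)\in\{0,1\}^b$, and choose affine maps $g_1,\dots,g_T$ from $\mathbb F_2^b$ to itself. The maps will be public and the labels hidden. The *walk* starts with address $z_1=0$ and key $w_1=0$. At time $t$ it visits the cell $(t,z_t)$ and sets

$$u_t=w_t\oplus f(t,z_t),\qquad w_{t+1}=g_t(u_t).$$

If $t<T$, it obtains $z_{t+1}$ from $z_t$ by overwriting the bits in $R_t$ with the corresponding bits of $w_{t+1}$. The *output* of the walk is the first bit of $w_{T+1}$.

We store the labels in a *label graph*. It has a node $\chi(y)$ for each column $y$. It has a node $\rho(x,j,\beta)$ for each row $x$, position $j\le b$ and bit $\beta$. The cell in row $x$ and column $y$ owns the $2b$ *potential edges* $\rho(x,j,\beta)\to\chi(y)$. Such an edge is present exactly when bit $j$ of the cell's label differs from $\beta$.

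Next we measure how predictable the walk is. For cells $\gamma=(t,z)$ and $\gamma'=(t',z')$ with $t<t'$, let $R=R_t\cup\dots\cup R_{t'-1}$. Define $p(\gamma,\gamma')=2^{-|R|}$ if $z$ and $z'$ agree outside $R$. In all other cases, including $t'\le t$, let $p(\gamma,\gamma')=0$. This would be the chance of going from $\gamma$ to $\gamma'$ if the keys were independent and uniform. The *congestion* $\kappa$ is the least number such that, for every $\gamma$,

$$\sum_{\text{rows }x}\ \max_{\gamma'\text{ in }x}p(\gamma,\gamma')\le\kappa
\qquad\text{and}\qquad
\sum_{\text{columns }y}\ \max_{\gamma'\text{ in }y}p(\gamma,\gamma')\le\kappa .$$

Our main layout rests on Behrend's theorem [4]. There is a constant $c_0$ such that, for $N=2^n$ large, some set $A\subseteq\{0,\dots,N/2-1\}$ of size $H\ge N2^{-c_0\sqrt n}$ has no solution of $a+a''=2a'$ other than $a=a'=a''$. Using such sets to build graphs with many induced matchings is an idea of Ruzsa and Szemerédi [10]. Nested versions of these graphs have been used for streaming lower bounds by Assadi, Konrad, Naidu and Sundaresan [3]. We take an $\ell$-fold product and refresh its coordinates at $\ell$ different rates.

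Let $m=n\ell$, and read an address as a vector $z=(z[1],\dots,z[\ell])\in\mathbb Z_N^\ell$. Let $T=H^\ell$, and let $a_1,\dots,a_T$ list $A^\ell$ in lexicographic order. For $t\ne t'$, write $\delta(t,t')$ for the first coordinate in which $a_t$ and $a_{t'}$ differ. Let $R_t$ consist of the bits of all coordinates after $\delta(t,t+1)$, and set

$$\text{row}(t,z)=z-a_t,\qquad \text{column}(t,z)=z+a_t\pmod N .$$

The column minus the row is $2a_t$. This determines $t$, and then the row determines $z$. So we have a layout.

In lexicographic order, $\delta(t,t')=\min_{t\le r<t'}\delta(r,r+1)$ for $t<t'$. Hence the coordinates refreshed between times $t$ and $t'$ are exactly those after $\delta(t,t')$. Writing $x_t=z_t-a_t$ and $y_t=z_t+a_t$ for the rows and columns on the walk, we get our first property.

**Property 1.** *For $t\ne t'$, the addresses $z_t,z_{t'}$ agree in coordinates $1,\dots,\delta(t,t')$. The rows $x_t,x_{t'}$ first differ in coordinate $\delta(t,t')$, and so do the columns $y_t,y_{t'}$.*

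**Property 2.** *The congestion is at most $\ell H$.*

To see Property 2, fix $\gamma=(t,z)$ and $i\le \ell$. Consider the cells $\gamma'=(t',z')$ with $\delta(t,t')=i$ and $p(\gamma,\gamma')>0$. Each has $p(\gamma,\gamma')=N^{i-\ell}$. Their rows all have the same first $i-1$ coordinates, and have $i$th coordinate in $z[i]-A$. So they occupy at most $HN^{\ell-i}$ rows and contribute at most $H$ to the sum over rows. Summing over $i$ gives $\ell H$. The argument for columns is the same.

### 2.2 Making an MDP Follow the Walk

Papadimitriou and Tsitsiklis [9] showed that MDPs can evaluate monotone circuits. We use a version of this idea with feedback.

A *network* is a finite set of *signals*. Two signals are the constants **true** and **false**. Every other signal is either the OR of two signals or the AND of a nonempty set of signals, and cycles are allowed. The signals that *fire* form the smallest set which contains **true**, contains each OR with an input in the set, and contains each AND with all of its inputs in the set. We may assume that every input of an AND is an OR, by replacing any other input $\sigma$ with ${\rm OR}(\sigma,\sigma)$.

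We turn a network into an MDP whose states are the signals and $s_{\rm goal}$.

- An AND has a deterministic action of cost 1 to each of its inputs.
- An OR has one stochastic action of cost 1. It moves to the first input, the second input, or the goal, with probability $1/3$ each.
- The state **false** has one action, which reaches the goal at cost 1.
- The state **true** has one action, which reaches the goal at cost $\Gamma$. We allow $\Gamma=\infty$, meaning that **true** is a dead end.

**Property 3.** *Suppose there are at most $k$ ORs and $s_{\rm start}$ is one of them. Then $v^*(s_{\rm start})\le6$ if $s_{\rm start}$ does not fire, and $v^*(s_{\rm start})\ge3^{-k}\Gamma$ if it does.*

*Proof.* Any policy executes at most 3 stochastic actions on average, and each is followed by at most one deterministic action. From a signal that does not fire, a policy can stay among such signals until it reaches the goal. It then pays only unit costs, which gives the first bound.

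For the second bound, list the firing signals in an order in which they are forced to fire. By induction, a signal has value at least $3^{-i}\Gamma$, where $i$ counts the ORs up to and including it in the list. Indeed, all inputs of an AND come earlier, and an OR moves to an earlier signal with probability at least $1/3$. ∎

To compute with networks we use the standard two-rail encoding [7]. A *register* has two signals per bit, one for each value. It *holds* a word if exactly the signals matching that word fire. It is *blank* if none of its signals fire. A *merge* of registers is their signal-by-signal OR.

A Boolean circuit of size $S$, counting inputs and outputs, can be turned into an acyclic *module* of $O(S)$ signals with two guarantees:

- If all input registers hold words, an output signal fires exactly when the corresponding output of the circuit is 1.
- If some input register is blank, no output fires, whatever the other inputs do.

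For the first guarantee, represent each wire by two signals and apply De Morgan's laws. For the second, AND each output with one extra signal per input register, namely the OR of the two signals of its first bit. In particular, a module can write a word to a register when some condition holds, and leave the register blank otherwise.

We now build the network for the main layout. It passes around *packets* $(a,z,w)$, and the *correct packet* for time $t$ is $(a_t,z_t,w_t)$. Connecting every time directly to every row would take too many signals, so we move packets through butterfly networks.

A *router* has layers $0,\dots,\ell$, each with one register for every position in $\mathbb Z_N^\ell$. It moves a packet from one of the positions $a$, $z-a$, $z+a$ to another of them, replacing coordinate $i$ between layers $i-1$ and $i$. Each register in layer $i-1$ feeds a module with $N$ output registers. The module copies the packet to the output named by coordinate $i$ of its destination. Each register in layer $i$ merges the $N$ outputs that lead to it.

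Packets beginning with $(a_t,z_t)$ and $(a_{t'},z_{t'})$, for $t\neq t'$, never collide. By Property 1, their positions differ in coordinate $\delta(t,t')$ in every layer. So a router delivers any set of such packets, one per time, and leaves all other positions blank.

The whole network is given in Figure 1. It has *clock registers* $K_1,\dots,K_{T+1}$. For $t\le T$, the register $K_t$ sits at position $a_t$, and the other starting positions are blank. The register $K_1$ is wired to hold the correct packet for time 1.

> 01 Route each packet $(a,z,w)$ in $K_1,\dots,K_T$ to position $z+a$.
>
> 02 At each position $y$, a module has an output for every $i\le\ell$ and $\eta\in\mathbb Z_N$. This output fires if the arriving packet has $\eta\notin z[i]+A$.
>
> 03 The signal ${\rm kill}(y[1],\dots,y[i-1],\eta)$ is the OR of the outputs $(i,\eta)$ at all positions beginning with $y[1],\dots,y[i-1]$.
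>
> 04 The signal $\chi(y)$ is the OR of the kill signals of the $\ell$ nonempty prefixes of $y$.
>
> 05 The signal $\rho(x,j,\beta)$ is the AND of its successors in the label graph and of ${\rm OR}(\textbf{true},\textbf{true})$. The $2b$ signals of row $x$ form a register $L_x$.
>
> 06 Route each packet in $K_1,\dots,K_T$ also to position $x=z-a$. There a module reads the packet and $L_x$, and replaces $w$ by $w\oplus L_x$.
>
> 07 Route the result back to position $a$. At $a_t$, a module applies $g_t$, refreshes the address, and writes the next packet to $K_{t+1}$. For $t=T$ it writes only the new key.

Figure 1: The network that follows the walk

The start state is ${\rm OR}(\sigma,\sigma)$, where $\sigma$ is the signal saying that the first bit of $K_{T+1}$ is 1. The labels appear only in line 05. So the MDP consists of the label graph, as deterministic actions, and a part that does not depend on the labels. All stochastic actions belong to the second part.

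**Property 4.** *The network has $O(N^{\ell+2}b^2)$ signals, and $s_{\rm start}$ fires exactly when the output of the walk is 1.*

*Proof.* Each router has $O(\ell N^{\ell+1}b)$ signals. Each output in line 02 is a function of $n$ bits and needs $O(nN)$ signals, so lines 02–04 need $O(\ell nN^{\ell+2})$. Everything else needs $O(b^2)$ signals per position. Since $\ell n\le b$, the size bound follows.

The network becomes acyclic if we cut the wires into $K_2,\dots,K_T$. Suppose that $K_1,\dots,K_\tau$ hold correct packets and that $K_{\tau+1},\dots,K_T$ are blank. Evaluate the acyclic part, and fix $t\le\tau$.

First, $\chi(y_t)$ does not fire. Otherwise some packet $t'$ kills a prefix of $y_t$, say of length $i$. Then $y_{t'}$ and $y_t$ agree in their first $i-1$ coordinates, so $t'=t$ or $\delta(t,t')\ge i$. In both cases $z_{t'}[i]=z_t[i]$, by Property 1. Thus $y_t[i]\in z_{t'}[i]+A$, contrary to line 02.

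Second, $\chi(y)$ fires for every other column $y$ that shares a cell with row $x_t$. Such a column has the form $y=x_t+2a'$, with $a'\in A^\ell$ and $a'\ne a_t$. Let $i$ be the first coordinate in which $a'$ and $a_t$ differ. Then $y$ and $y_t$ agree before coordinate $i$. If $y[i]=z_t[i]+a''$ for some $a''\in A$, then

$$a_t[i]+a''\equiv 2a'[i]\pmod N.$$

Both sides lie in $[0,N)$, so they are equal. The choice of $A$ then forces $a'[i]=a_t[i]$, a contradiction. So packet $t$ kills the prefix of $y$ of length $i$.

These two facts show that $\rho(x_t,j,\beta)$ fires exactly when its edge to $\chi(y_t)$ is absent. In other words, $L_{x_t}$ holds $f(t,z_t)$. The registers of other rows may behave arbitrarily, but their modules in line 06 have a blank input and produce nothing. Line 07 therefore writes the correct contents to $K_2,\dots,K_{\tau+1}$ and leaves the later clock registers blank.

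Now start from $\tau=1$ and repeat the evaluation. By monotonicity, every signal reached in this way fires in the network. After $T$ evaluations nothing changes, so we have found all the firing signals. At that point $K_{T+1}$ holds $w_{T+1}$. ∎

### 2.3 Theoretical Properties of the Construction

We now show that searches make slow progress along the walk. Throughout, the labels and the affine maps are independent and uniformly random.

The first step is to show that a single unknown label randomizes the rest of the walk, even when every later label is known. Given a cell $\gamma=(\tau,z)$ and a word $u$, continue the walk from $z_\tau=z$ and $u_\tau=u$. This uses only the maps and the labels at times after $\tau$.

For a later cell $\gamma'$, let $F(\gamma,\gamma')$ be the fraction of words $u$ for which the continuation visits $\gamma'$. Let $F(\gamma,{\rm out})$ be the fraction for which its output is 1, and put $p(\gamma,{\rm out})=1/2$. Write $\Delta$ for the largest value of $|F-p|$ over all these pairs.

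**Lemma 1** $\ E\Delta\le2^{-4\mu}$.

*Proof.* Fix the labels, a cell $\gamma$ and a target. Write $F=2^{-b}\sum_uI_u$, where $I_u$ indicates that the continuation from $u$ hits the target. For fixed $u$, the keys $w_{\tau+1},\dots,w_{T+1}$ are independent and uniform. So $EI_u=p$.

Now run the continuations from $u\ne u'$ together. A random affine map sends two distinct points to independent uniform points. Hence, until the first time $t$ with $u_t=u'_t$, we can couple the pair with an ideal process in which all keys of both continuations are independent and uniform.

In the ideal process, the labels used at time $t$ depend only on the first $m$ bits of the keys. So $u_t=u'_t$ has probability at most $2^{m-b}$. It follows that $EI_uI_{u'}\le p^2+T2^{m-b}$, and

$$E(F-p)^2\le2^{-b}+T2^{m-b}\le2^{\mu+1-b}.$$

There are at most $2^{2\mu}$ pairs of a cell and a target. Therefore $E\Delta^2\le2^{3\mu+1-b}\le2^{-8\mu}$. ∎

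The next theorem applies to any layout. The difficulty is that a search is itself adaptive: through auxiliary edges, one label can affect which labels are encountered later in the same search. We control this using the fact that a shortest path contains at most one edge of any cell.

**Theorem 1** *Fix a layout with congestion $\kappa$. Suppose that an MDP depends on the labels only through the label graph, which is part of $D$. If a planner knows everything except the labels, makes at most $q$ searches, and guesses the output of the walk with probability at least $2/3$, then*

$$q\ \ge\ \frac{T}{8+16\,b^2(\mu+2)\,\kappa}.$$

*Proof.* By averaging, we may take the planner to be deterministic. For a forward search we reverse all edges, so that distances are always measured to the root.

*What a search reveals.* Let $G$ be the searched graph and $d_G$ its distance function. The *score* in $G$ of an edge $e=(s,s')$, present or potential, is the pair

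$$\big({\rm length}(e)+d_G(s'),\ {\rm rank}(e)\big).$$

Scores are compared lexicographically, and a score is finite if its first entry is. The parent edge of $s$ is the edge of $G$ out of $s$ with least score, provided that this score is finite.

Call a potential edge out of a non-root node $s$ *exposed in $G$* if its score is finite and no edge of $G$ out of $s$ has a smaller score. Its cell is then *exposed at $s$*.

The answer to the search determines which cells are exposed. Conversely, changing the labels of unexposed cells does not change the answer. Such a change removes no parent edge, and any edge it adds out of a non-root node has a score that is infinite or worse than the parent's.

After each search we give the planner the labels of all exposed cells, and call these cells *read*. By the last paragraph and induction, a history is produced by exactly those labelings that agree with it on the read cells. So, given the history and the maps, the unread labels are independent and uniform.

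*Isolating one label.* Fix a history in which some cell of the walk is unread, and let $\gamma=(\tau,z_\tau)$ be the first such cell. The history determines $\gamma$, the key $w_\tau$, and the next search. Call the unread cells other than $\gamma$ *free*.

For each of the $2b$ potential edges $e$ of $\gamma$, form $G_e$ from $G$ by deleting all edges of $\gamma$ and inserting $e$ alone. These graphs do not depend on $f(\gamma)$.

We claim that every edge $(s,s')$ exposed in $G$ is exposed in some $G_e$. The edges of $\gamma$ all have the same head, or all have the same tail. So a shortest path from $s'$ to the root uses at most one of them. Let $e$ be that edge, or any present edge of $\gamma$ if the path uses none. Then $G_e\subseteq G$. Passing from $G$ to $G_e$ lowers no score and leaves the score of $(s,s')$ unchanged, which proves the claim.

Let $U$ be the set of free cells exposed in at least one $G_e$. It contains every free cell read by this search, and it does not depend on $f(\gamma)$.

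*Counting exposed cells.* We next show that, for each $e$ and each node $s$,

$$E\big[\text{number of free cells exposed at }s\text{ in }G_e\big]\le\mu+2.\tag{2}$$

Let $G'$ be $G_e$ with all edges out of $s$ deleted. For each free cell with a potential edge out of $s$, call the one with least score in $G'$ its *leading edge*. List these cells in order of their leading edges' scores.

If $(s,s')$ is exposed in $G_e$, then $s'$ is strictly closer to the root than $s$ is. Its shortest path avoids $s$, so $(s,s')$ has the same score in $G'$ as in $G_e$. No score is smaller in $G'$ than in $G_e$. Hence every potential edge out of $s$ that beats $(s,s')$ in $G'$ also beats it in $G_e$, and must be absent. In particular, if more than $r$ free cells are exposed at $s$, then the first $r$ leading edges on the list are absent. There are two cases.

- In a forward search, only the nodes $s=\chi(y)$ matter. All edges of the listed cells leave $s$, so $G'$ is independent of their labels. The first $r$ leading edges are all absent with probability $2^{-r}$.
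- In a backward search, only the nodes $s=\rho(x,j,\beta)$ matter. Condition on all label bits except bit $j$ of the free cells in row $x$. The remaining bits affect $G'$ only through edges out of $\rho(x,j,1-\beta)$. At most one of these varying edges is a parent edge, and deleting the others changes no distance. So $G'$ has at most $2^\mu$ possible distance functions, and there are at most $2^\mu$ possible lists. For each fixed list, the first $r$ leading edges are all absent with probability $2^{-r}$.

In both cases the expectation in (2) is at most $\sum_{r\ge0}\min(1,2^{\mu-r})=\mu+2$.

*Progress along the walk.* There are $2b$ graphs $G_e$, and at most $2b$ nodes per row or column. By (2) and the definition of congestion,

$$E\sum_{\gamma'\in U}p(\gamma,\gamma')\le4b^2(\mu+2)\kappa .$$

Now condition also on the free labels. This fixes $U$, while $u_\tau=w_\tau\oplus f(\gamma)$ remains uniform. So the walk visits a later cell $\gamma'$ with probability $F(\gamma,\gamma')$, and we always have $F\le p+\Delta$. Counting $\gamma$ itself, the expected number of cells of the walk that this search newly reads is at most

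$$1+4b^2(\mu+2)\kappa+2^\mu E[\Delta\mid\text{history}].$$

We average over the maps and histories using Lemma 1, and sum over the searches. By Markov's inequality, the probability $\pi$ that all $T$ cells of the walk get read satisfies

$$\pi\le q\,\big(2+4b^2(\mu+2)\kappa\big)/T .$$

If some cell of the walk is unread at the end, let $\gamma$ again be the first. Given the history and the free labels, the output is 1 with probability $F(\gamma,{\rm out})$. So the planner succeeds with probability at most $\pi+(1-\pi)/2+E\Delta$. Since $\mu\ge2$, we have $E\Delta\le2^{-8}$. Success probability $2/3$ therefore requires $\pi\ge1/4$, which gives the theorem. ∎

Applying Theorem 1 to the main layout gives our main result.

**Theorem 2** *There is a constant $c$ such that, for all large $k$ and every $\Gamma\in[9\cdot3^k,\infty]$, some family of MDPs has the following properties:*

> *(a) there are at most $k$ stochastic actions, and each has at most three outcomes and reaches the goal with probability $1/3$;*
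>
> *(b) every action costs 1, except for one action of cost $\Gamma$ (a dead end if $\Gamma=\infty$);*
>
> *(c) either $v^*(s_{\rm start})\le6$ or $v^*(s_{\rm start})\ge3^{-k}\Gamma$;*
>
> *(d) every planner that decides between these cases with probability at least $2/3$ on each member makes at least $k/2^{c\log^{2/3}k}$ searches in the worst case.*

*Proof.* Take $\ell=\lfloor\log^{1/3}k\rfloor-1$ and $n=\ell^2$. The family consists of the MDPs of section 2.2, over all labels and maps. We have $\mu,b=O(\ell^3)$. By Property 4, the number of signals is

$$O\big(2^{\ell^3+2\ell^2}\ell^6\big)\le2^{(\ell+1)^3}\le k$$

for large $k$. This gives (a). Part (b) holds by construction, and (c) is Property 3.

By Property 4, a planner as in (d) determines the output of the walk. By Theorem 1 and Property 2, its number of searches is

$$\Omega\!\left(\frac{H^\ell}{\ell^9\cdot\ell H}\right)\ \ge\ 2^{(\ell^2-c_0\ell)(\ell-1)-O(\log\ell)}\ =\ 2^{\ell^3-O(\ell^2)}.$$

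Finally, $\log k<(\ell+2)^3=\ell^3+O(\ell^2)$. ∎

Since $\Gamma$ can be as large as we like, the bound applies to estimating $v^*(s_{\rm start})$ within any prescribed factor. Theorem 2 also tells us what happens when values are bounded. For MDPs that terminate at a constant rate, the better of value iteration and full compression is nearly optimal.

**Corollary 1** *Consider MDPs with at most $k$ stochastic actions, each of which reaches the goal with probability at least $1/3$, and with $v^*(s)\le V$ for all $s$. Let $K=\min(k,\log V)$ be large. To estimate $v^*(s_{\rm start})$ within additive error 1 with probability at least $2/3$, $O(K)$ searches suffice and $K/2^{O(\log^{2/3}K)}$ are necessary in the worst case.*

*Proof.* One backward search applies the right-hand side of (1) to a current nonnegative estimate of $v^*$. This map is a $2/3$-contraction in the maximum norm on vectors that vanish at the goal. So, starting from zero, $\lceil\log_{3/2}V\rceil$ searches suffice. Full compression takes $k+1$.

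For the lower bound, apply Theorem 2 with $k'=\min(k,\lfloor\log_3(V/20)\rfloor)$ in place of $k$, and with $\Gamma=9\cdot3^{k'}$. All values are at most $\Gamma+7\le V$, and the start value is either at most 6 or at least 9. ∎

## 3 Study of the Acyclic Case

Write $i\to j$ if some outcome of stochastic action $i$ can reach $s_j$ in $D$. We call the MDP *acyclic* if this relation has no cycles or loops. Equivalently, no trajectory can execute the same stochastic action twice. The graph $D$ itself may have cycles. A numbering of the stochastic actions is *sorted* if $i\to j$ implies $j<i$.

The robot-helicopter problem of [8] with perfect sensors is an example. Every uncertain observation reduces the number of unknown locations, so ordering the actions by this number sorts them.

Figure 2 gives a planner for sorted MDPs, based on a square-root decomposition. Lines 02–03 learn the distances within all blocks at once. Lines 04–06 then need only one search per block.

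> 01 Let $h=\lceil\sqrt k\rceil$. Split the actions, in order, into at most $h$ blocks of size at most $h$.
>
> 02 For $r=1,\dots,h$:
>
> 03 &emsp; Search backward to a new root. For each block $B$ that has an $r$th action $j$, use an auxiliary edge from $s_j$ to the root of length $(h+1-B)\Lambda$.
>
> 04 For each block $B=1,2,\dots$:
>
> 05 &emsp; Search backward to $s_{\rm goal}$, with an auxiliary edge from $s_j$ to $s_{\rm goal}$ of length $Q_j$ for each $j$ in an earlier block with $Q_j<\infty$.
>
> 06 &emsp; Compute $Q_i$ for the actions $i$ of block $B$, in increasing order, from (1).
>
> 07 Repeat the search of line 05 with all finite $Q_j$.

Figure 2: Planning in a sorted MDP

If the order is not given, we find it using random priorities. Labeling each node with the least priority it can reach is a technique of Cohen [6]. Sorting with few reachability computations is also a known idea; see Schudy [11].

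**Theorem 3** *Given an acyclic MDP with a sorted numbering, a deterministic planner can compute $v^*$ and an optimal policy with $2\lceil\sqrt k\rceil+1$ searches. Without the numbering, a randomized planner can do so with probability at least $3/4$ using $\lceil2\log k\rceil+2$ additional searches.*

*Proof.* Let $o$ be an outcome of an action $i$ in block $B$, and let $j$ be the $r$th action of that block. The state $o$ cannot reach the state of any action in a later block. So its distance in line 03 is $(h+1-B)\Lambda+d(o,s_j)$ if $d(o,s_j)$ is finite, and is at least $(h+2-B)\Lambda$ otherwise. Either way, the planner learns $d(o,s_j)$.

Now consider the terms of (1) for $v^*(o)$. Line 05 gives the minimum of the terms for the goal and for earlier blocks. Every other finite term has $j$ in block $B$ and $j<i$, so both $d(o,s_j)$ and $Q_j$ are already known. Line 06 is therefore correct. By (1), line 07 returns $v^*$, and its parent edges give an optimal policy.

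To sort, we maintain an ordered partition of the actions into classes, such that $i\to j$ implies that the class of $i$ does not come after the class of $j$. Initially there is one class. In each round, we assign priorities $1,\dots,k$ in class order, permuting them uniformly at random within each class. The *descendants* of $i$ are the actions reachable from $i$ under $\to$, including $i$. Let $\lambda(i)$ be their least priority.

One backward search computes $\lambda$. For each action $j$, add a node $n_j$, with edges of length 1 from $s_j$ to $n_j$ and from $n_j$ to each outcome of $j$. Also add an edge from $n_j$ to a new root, of length $W\cdot{\rm priority}(j)$, where $W=k(\Lambda+2)$. The distance from $n_i$ to $n_j$ is less than $W$ if $j$ is a descendant of $i$, and is infinite otherwise. So $\lambda(i)$ is the distance from $n_i$ to the root, divided by $W$ and rounded down.

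The new classes are the level sets of $\lambda$, in increasing order. The invariant is kept, because $i\to j$ implies $\lambda(i)\le\lambda(j)$. The new partition refines the old one, because the action with priority $\lambda(i)$ lies in the old class of $i$.

Suppose that $i$ has $\nu$ descendants in its own class. The one with least priority is uniform among them, and only those that reach it stay in the class of $i$. By acyclicity, at most $\nu(\nu+1)/2$ ordered pairs of them have the second member as a descendant of the first. So the new count $\nu'$ satisfies $E[\nu'-1]\le(\nu-1)/2$.

The sum of $\nu-1$ over all actions starts below $k^2$. After $\lceil2\log k\rceil+2$ rounds it is zero with probability at least $3/4$. Listing the classes in reverse order then gives a sorted numbering. ∎

A simpler layout shows that the square root cannot be improved.

**Theorem 4** *For all large $k$ and every $\Gamma\in[9\cdot3^k,\infty]$, there is a family of acyclic MDPs satisfying (a)–(c) of Theorem 2 on which deciding (c) with probability at least $2/3$ takes $\Omega(\sqrt k/\log^{7/2}k)$ searches in the worst case. This holds even if a sorted numbering is given.*

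*Proof.* Let $T=N=2^n$ and $m=2n$. Write an address as a pair $(x,y)$ of $n$-bit words, and refresh all bits at every step. The cell $(t,(x,y))$ has row $(t,x)$ and column $(t,y)$. There are $N^2$ rows and $N^2$ columns, and $p\le N^{-2}$ for all pairs of cells. So $\kappa\le1$.

Let the clock register $K_t$ hold $(z_t,w_t)$, where $z_t=(x_t,y_t)$, and wire $K_1$ to its initial value. A module reading $K_t$ fires $\chi(t,y)$ for every $y\ne y_t$. Define the row signals as in line 05 of Figure 1. Then each register $L_{(t,x)}$ holds the label of the cell $(t,(x,y_t))$.

For each $x$, a module reads $K_t$ and $L_{(t,x)}$. It outputs $w_t\oplus L_{(t,x)}$ if $x=x_t$, and a blank register otherwise. We merge these outputs, and one more module computes $K_{t+1}$. The start state is defined as before, and it fires exactly when the output of the walk is 1.

This network is acyclic even if all potential edges are present, so it has a sorted numbering that does not depend on the labels. It has $O(T(Nb+b^2))=O(N^2n)$ signals. We can therefore take $N=\Theta(\sqrt{k/\log k})$. Property 3 gives (c), and Theorem 1 gives a lower bound of $\Omega(N/n^3)$ searches. ∎

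## 4 Discussion

For planners that see the deterministic actions only through shortest-path trees, full compression uses the fewest searches possible in the worst case, up to a factor $k^{o(1)}$. When stochastic actions cannot repeat, the right number is $\sqrt k$, up to logarithmic factors. The obstacle to a general improvement is feedback: in our hard MDPs, the order in which values can be settled depends on the values settled so far.

These bounds count searches, and they are not bounds on running time. An algorithm that can inspect every deterministic action decides our instances in linear time, by computing which signals fire. The bounds are also worst-case, so they are consistent with the experimental gains reported for MCP. In particular, the planner of Theorem 3 needs the list of stochastic actions in advance, which MCP is designed to avoid.

The instances of Theorem 2 have $k^{2-o(1)}$ deterministic actions, so their stochasticity is sparse among actions. We can make it sparse among states as well, by replacing each deterministic action with a long corridor of the same total cost. The bound then applies unchanged to searches that are specified on, and report on, only the original states.

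Two questions remain. One is whether the factor $2^{O(\log^{2/3}k)}$ in Theorem 2 can be removed. The other is how many searches are needed when values are polynomially bounded but trajectories can be long, a case that Corollary 1 does not cover.
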